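# The Convergence of $p$-Harmonic Functions as $p\to1$ and the Choice among Solutions of the Plateau Problem

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^n$, $2\le n\le7$, be smooth, bounded and strictly convex, and let the boundary values be a Sobolev trace which is continuous except for jumps along a smooth submanifold. The least gradient problem may then have many solutions. We show that the $p$-harmonic extensions nevertheless converge as $p\to1$. The limit is found by minimizing first a linear function and then an entropy on a finite-dimensional polytope. The coefficients are determined by the area minimizing hypersurfaces that span the jump set, and these may be degenerate. On a nonconvex plane domain with $C^\infty$ boundary, convergence can fail even for locally constant boundary values.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge 2$, be a bounded domain with $C^\infty$ boundary. Let $g$ be a bounded function on $\partial\Omega$ which is the trace of some $\tilde g\in W^{1,p_0}(\Omega)$, $p_0>1$. For $1<p\le p_0$ the $p$-harmonic extension $u_p$ is the unique minimizer of

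$$I_p(v)=\int_\Omega|\nabla v|^p \tag{1.1}$$

among functions with trace $g$. Thus $\nabla u_p$ is the residual of the best $L_p$ approximation to $\nabla\tilde g$ by gradients of functions vanishing on $\partial\Omega$. The associated $L_1$ problem, or least gradient problem, is to minimize

$$I_1(u)=|Du|(\Omega)+\int_{\partial\Omega}|u-g| \tag{1.2}$$

over $BV(\Omega)$. We write $w_1$ for its value and $M_1$ for the convex set of its solutions.

For discrete linear problems, Fischer [5] proved that the best $L_p$ approximations converge as $p\to1$ to the $L_1$ solution whose residual $r$ minimizes $\sum|r_j|\ln|r_j|$. Landers and Rogge [10] have such a theorem on finite measure spaces, under hypotheses which require $L_1$ solutions with residual in $L_p$ for some $p>1$. These results do not settle (1.1), since the residual $Du$ can be a singular measure, whose entropy is infinite. Juutinen [9] proved that $u_p$ converges if $g$ is continuous and $\partial\Omega$ has positive mean curvature, a case in which $M_1$ is a single point. If $g$ has jumps, uniqueness fails already in a disk [11]. Górny [7] described how two solutions can differ. For nonunique solutions, the general results known to us give only convergent subsequences of $u_p$.

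Here we prove that the whole family converges, and identify the limit, under the following hypothesis.

**(H)** *The dimension satisfies $2\le n\le7$, and $\Omega$ is strictly convex. There is a compact smooth $(n-2)$-dimensional submanifold $\Gamma\subset\partial\Omega$ without boundary (a finite set if $n=2$) such that $g$ is continuous off $\Gamma$ and extends continuously to $\Gamma$ from either side.*

Under (H), the set $M_1$ turns out to be a polytope. Its coordinates are the jumps $h_j\ge0$ across finitely many area minimizing hypersurfaces $\Sigma_j$. Besides its area $a_j$, each $\Sigma_j$ has an even order $m_j$ and a width $\rho_j>0$. Theorem 4.1 states that $u_p$ converges to the point of $M_1$ obtained by minimizing

$$\text{first}\quad\sum_j\frac{a_jh_j}{m_j},\qquad\text{and then}\quad\sum_ja_jh_j\ln\frac{h_j}{\rho_j}.$$

Neither analyticity of the data nor nondegeneracy of the $\Sigma_j$ is assumed. When $g$ is an indicator function, the limit is a weighted mean of solutions of the Plateau problem. Theorem 5.3 shows that without convexity the limit need not exist, even for smooth data on a smooth plane domain.

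The proof rests on the energy of a thin layer around $\Sigma_j$. The closest earlier computation is Park's expansion [14] of the $p$-capacity of a closed, strictly stable minimal hypersurface. The equation $J\varphi=1/\varphi$ below, and the matching of two bounds through Jensen's inequality, appear there. Flat facets are treated in [18], and the scale $\sqrt{p-1}$ also occurs in [15]. We need curved hypersurfaces with boundary, possibly carrying Jacobi fields, and prove the required estimate in Section 2.

Throughout, $\varepsilon=p-1>0$. Hypothesis (H) is assumed in Sections 2–4 and in the Appendix. The first lemma does not need it.

**LEMMA 1.1.** (i) *As $p\to1$, the family $u_p$ is uniformly bounded and relatively compact in $L_1$, its cluster points lie in $M_1$, and $I_p(u_p)\to w_1$.*

*Suppose now that $u_p\to u$ in $L_1$ along a sequence $p\to1$.*

(ii) *If $u$ has trace $g$ and $K$ is closed, then $\limsup\int_{K\cap\Omega}|\nabla u_p|^p\le|Du|(K\cap\Omega)$.*

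(iii) *If $u\le t$ a.e. in $B(x,2r)\cap\Omega$ and $g\le t$ a.e. on $B(x,2r)\cap\partial\Omega$, then $\limsup\,\sup_{B(x,r)\cap\Omega}u_p\le t$. The analogous statement holds for lower bounds.*

*Proof.* Truncation gives $|u_p|\le\sup|g|$. By the approximation and extension theorems for $BV$ functions [6, Chapters 1 and 2], $w_1$ is the infimum of $\int|\nabla v|$ over $v\in\tilde g+C_c^\infty(\Omega)$. Hence $\limsup I_p(u_p)\le w_1$. Since $t\le t^p+\varepsilon$ for $t\ge0$, part (i) follows from compactness in $BV$ and lower semicontinuity of $I_1$. Lower semicontinuity on $\Omega\setminus K$ then gives (ii).

In (iii), extend $w=(u_p-t)_+$ by zero to $B(x,2r)$. For $k\ge0$ and a cutoff function $\xi$ in this ball, testing the $p$-Laplace equation with $\xi^p(w-k)_+$ gives

$$\int\xi^p|\nabla(w-k)_+|^p\le p^p\int(w-k)_+^p|\nabla\xi|^p .$$

The constant of the embedding of $W_0^{1,p}$ in $L_{pn/(n-1)}$ on a ball is bounded for $1\le p\le2$. De Giorgi's iteration therefore yields $\sup_{B(x,r)}w\le C\|w\|_{L_p(B(x,2r))}$ with $C$ independent of $p$. The right side tends to zero. ∎

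## 2. The Energy of a Transition Layer

A function has *least gradient* if no compactly supported perturbation lowers its total variation in $\Omega$. A set $E\subset\Omega$ is *minimal* if $1_E$ has least gradient. We always take its open representative, for which $\partial E\cap\Omega$ is a smooth minimal hypersurface (Lemma A.1).

A *spanning surface* is a nonempty connected hypersurface $\Sigma=\partial\Omega^+\cap\Omega$, where $\Omega^+$ is minimal and $\overline\Sigma\cap\partial\Omega\subset\Gamma$. Put $\Omega^-=\Omega\setminus\overline{\Omega^+}$. By Lemma A.1, $\overline\Sigma$ is a compact smooth area minimizing hypersurface, transversal to $\partial\Omega$. Its boundary $\partial\Sigma$ is a nonempty union of components of $\Gamma$.

Fix such a $\Sigma$. Let $a$ be its area, $\nu$ its unit normal pointing into $\Omega^+$, $d$ the distance to $\partial\Sigma$, and $\langle\cdot\rangle$ the mean value over $\Sigma$. For small $Y$ in the space $C_0^{2,\alpha}$ of $C^{2,\alpha}$ functions vanishing on $\partial\Sigma$, the graph $\{x+Y(x)\nu(x)\}$ has area

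$$A(Y)=\int_\Sigma\det(1+YS)\sqrt{1+|(1+YS)^{-1}\nabla Y|^2},\qquad S=D\nu. \tag{2.1}$$

Define $\mathcal M$ by $A'(Y)Z=\int_\Sigma\mathcal M(Y)Z$. Then $\mathcal M(Y)$ is the mean curvature of the graph times a factor $1+O(\|Y\|_{C^1})$. Its derivative at $0$ is the Jacobi operator $J=-\Delta_\Sigma-|S|^2$.

The quadratic form $Q$ of $J$ is nonnegative on $H_0^1(\Sigma)$. Either it is positive definite, and $\Sigma$ is *strictly stable*, or the Dirichlet kernel of $J$ is spanned by one positive function, and $\Sigma$ is *degenerate*.

**LEMMA 2.1.** *Let $\chi$ be smooth and positive on $\overline\Sigma$. The small solutions $(Y,\lambda,s)$ of*

$$\mathcal M(Y)=\lambda\chi,\qquad\int_\Sigma\chi Y=s \tag{2.2}$$

*form a real analytic curve $s\mapsto(Y_s,\lambda(s))$ in $C_0^{2,\alpha}\times\mathbb R$, and $\frac d{ds}A(Y_s)=\lambda(s)$. The function $\varphi=\partial_sY_s|_{s=0}$ satisfies*

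$$J\varphi=\lambda'(0)\chi,\qquad\int_\Sigma\chi\varphi=1,\qquad cd\le\varphi\le Cd \tag{2.3}$$

*with positive constants $c,C$.*

*Proof.* Hölder spaces are Banach algebras, so (2.1) shows that $\mathcal M:C_0^{2,\alpha}\to C^\alpha$ is analytic near $0$. The linearization $(Y,\lambda)\mapsto(JY-\lambda\chi,\int\chi Y)$ is Fredholm of index zero. An element of its kernel has $Q(Y)=0$ and $\int\chi Y=0$, and hence vanishes. The analytic implicit function theorem gives the curve, and differentiation gives the identities.

If $\Sigma$ is strictly stable, then $\lambda'(0)=Q(\varphi)>0$, and $\varphi>0$ by the maximum principle. Otherwise, pairing the equation for $\varphi$ with the positive Jacobi field gives $\lambda'(0)=0$, so $\varphi$ is a positive multiple of that field. In both cases Hopf's lemma gives $\varphi\ge cd$. ∎

By Lemma A.2, $A(Y_s)$ is not constant. Since $\Sigma$ minimizes area, it follows that

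$$A(Y_s)=a+\kappa s^m+O(|s|^{m+1}),\qquad \kappa>0,\quad m\text{ even}. \tag{2.4}$$

With $Z_m=\int_{\mathbb R}e^{-r^m}dr$, put

$$\rho_\chi=Z_m(a/\kappa)^{1/m}\exp\langle\ln\varphi\rangle,\qquad\gamma_\chi=-\frac1m\langle\ln(a\chi\varphi)\rangle .$$

Jensen's inequality gives $\gamma_\chi\ge0$. The *order* and the *width* $\rho$ of $\Sigma$ are defined as follows.

If $\Sigma$ is degenerate, they are the numbers $m\ge4$ and $\rho_\chi$ obtained with $\chi\equiv1$. If $\Sigma$ is strictly stable, the order is $2$, and

$$\rho=\sqrt{2\pi}\,\exp\langle\ln\varphi_0\rangle,\qquad\text{where}\quad J\varphi_0=1/\varphi_0,\quad 0<\varphi_0\in H_0^1(\Sigma). \tag{2.5}$$

The next proof includes the existence and uniqueness of $\varphi_0$.

**LEMMA 2.2.** *The exponent $m$ does not depend on $\chi$. One can choose $\chi$ so that $\gamma_\chi$ and $|\rho_\chi-\rho|$ are arbitrarily small.*

*Proof.* Let $\Sigma$ be strictly stable. Then $m=2$ for every $\chi$. For $0<\eta\le1$ the Dirichlet problem $J\varphi_\eta=1/(\varphi_\eta+\eta)$ has a smooth solution between the subsolution $0$ and the supersolution $J^{-1}(1/\eta)$, and $\varphi_1\ge cd$.

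Testing the difference of two equations with $(\varphi_\eta-\varphi_{\eta'})_+$, $\eta'<\eta$, shows that $\varphi_\eta$ increases as $\eta$ decreases. Also $Q(\varphi_\eta)\le a$. The limit $\varphi_0$ thus solves (2.5), and the same test gives uniqueness.

Take $\chi=1/(\varphi_\eta+\eta)$ and $b=\int\chi\varphi_\eta$. Then $\varphi=\varphi_\eta/b$ and $2\kappa=1/b$, so

$$\rho_\chi=\sqrt{2\pi a/b}\,\exp\langle\ln\varphi_\eta\rangle .$$

Since $\varphi_1/(\varphi_1+\eta)\le\chi\varphi_\eta\le1$, dominated convergence gives $b\to a$, $\gamma_\chi\to0$ and $\rho_\chi\to\rho$ as $\eta\to0$.

Now let $\Sigma$ be degenerate, and mark the objects belonging to $\chi\equiv1$ with a bar. The form $Q$ is coercive on $\{Z\in H_0^1:\int\chi Z=0\}$, and the same holds for $A''(Y)$ when $\|Y\|_{C^1}$ is small. Hence $Y_s$ minimizes $A$ among $C^1$-small $Y$ with $\int\chi Y=s$. With $b=\int\chi\bar\varphi$ we have $\varphi=\bar\varphi/b$. Using each family as a competitor for the other gives

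$$A\big(Y_{bs+O(s^2)}\big)\le A(\bar Y_s),\qquad A\big(\bar Y_{s/b+O(s^2)}\big)\le A(Y_s).$$

Thus $m=\bar m$ and $\kappa=\bar\kappa b^{-m}$, whence $\rho_\chi=\rho$. The choice $\chi=1/(\bar\varphi+\eta)$ gives $\gamma_\chi\to0$ as before. ∎

A *$\delta$-layer* is a function $v\in W^{1,p}(\Omega)$ which has the same trace as $1_{\Omega^+}$ and equals $1_{\Omega^+}$ at distance greater than $\delta$ from $\Sigma$. Put

$$\Lambda(\varepsilon)=a+a\varepsilon\Big(\frac1m\ln\frac1\varepsilon-\ln\rho\Big).$$

**LEMMA 2.3.** *For each $\theta>0$ there are $C,\delta>0$ such that the following hold for all $p$ close to $1$.*

(i) *There is a layer $\zeta$ with $I_p(\zeta)\le\Lambda(\varepsilon)+\theta\varepsilon$ which equals $1_{\Omega^+}$ outside*

$$\{x+y\nu(x):x\in\Sigma,\ |y|\le C\varepsilon^{1/m}d(x)\}.$$

(ii) *Every $\delta$-layer $v$ satisfies $I_p(v)\ge\Lambda(\varepsilon)-\theta\varepsilon$.*

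*Proof.* Fix $\chi$ with $a(\gamma_\chi+|\ln(\rho_\chi/\rho)|)<\theta/2$. The function $\partial_sY_s-\varphi$ vanishes on $\partial\Sigma$ and is $O(s)$ in $C^1$. By (2.3), $\partial_sY_s=(1+O(s))\varphi$.

For small $s_0$, the graphs $\Sigma_s$ of $Y_s$, $|s|\le s_0$, therefore foliate a fan $W$ hinged on $\partial\Sigma$. By transversality, $W\subset\Omega$. Define the $C^2$ function $\sigma$ on $W$ by $\sigma=s$ on $\Sigma_s$, and let $N=\nabla\sigma/|\nabla\sigma|$. At the point $x+Y_s(x)\nu(x)$ we have, uniformly in $x\in\Sigma$,

$$|\nabla\sigma|=\frac{1+O(s)}{\varphi(x)},\qquad\operatorname{div}N=(1+O(s))\,m\kappa s^{m-1}\chi(x). \tag{2.6}$$

(i) Let $P$ be a continuous probability density on $\mathbb R$ with compact support. Put $\zeta=\int_{-\infty}^{\sigma\varepsilon^{-1/m}}P(r)\,dr$ in $W$, and $\zeta=1_{\Omega^+}$ elsewhere. For $s=\varepsilon^{1/m}r$ with $r$ bounded, (2.3), (2.4) and (2.6) give

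$$\int_{\Sigma_s}|\nabla\sigma|^\varepsilon=a+\varepsilon\kappa r^m-\varepsilon\int_\Sigma\ln\varphi+o(\varepsilon).$$

By the coarea formula,

$$\begin{aligned}I_p(\zeta)&=\varepsilon^{-\varepsilon/m}\int P(r)^{p}\int_{\Sigma_s}|\nabla\sigma|^\varepsilon\,dr\\&=a+\frac am\varepsilon\ln\frac1\varepsilon+\varepsilon\Big[a\int P\ln P+\kappa\int r^mP-\int_\Sigma\ln\varphi\Big]+o(\varepsilon).\end{aligned}$$

In particular $\zeta\in W^{1,p}(\Omega)$. It has the required trace, since it equals $1_{\Omega^+}$ near each point of $\partial\Omega\setminus\partial\Sigma$. For $P$ proportional to $\exp(-\kappa r^m/a)$ the bracket equals $-a\ln\rho_\chi$. A compactly supported approximation of this density proves (i).

(ii) We estimate the energy along a family of disjoint curves. For $x\in\Sigma$, follow the integral curve of $N$ through $x$, with arc length $l$ measured from $x$. Let $\hat d$ be the value of $d$ at the foot point on $\Sigma$ of the moving point. Then $d\sigma/dl\ge c/\hat d$ and $|d\hat d/dl|\le C$, so $|d\ln\hat d/d\sigma|$ is bounded. Hence the curve reaches $\Sigma_{s_0}$ and $\Sigma_{-s_0}$ without running into $\partial\Sigma$, and $|\sigma|\ge c|l|$ along it.

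Prolong both ends by straight segments of length $\tau$ normal to $\Sigma_{\pm s_0}$, stopping earlier if $\partial\Omega$ is reached. We take $\tau$ below the tubular radii of $\overline\Sigma_{\pm s_0}$. Then the segments do not return to $W$, and the prolonged curves are disjoint. Each curve ends on the positive side of $\Sigma$, either on $\partial\Omega\setminus\partial\Sigma$ or at distance at least some fixed $\delta_1>0$ from $\Sigma$. It starts in the same way on the negative side.

In the coordinates $(x,l)$ the volume element is $e^{w(x,l)}dx\,dl$, with $w(x,0)=0$. In $W$ we have $\partial_lw=\operatorname{div}N$. On the segments, $\partial_lw$ is the mean curvature of a hypersurface parallel to $\Sigma_{\pm s_0}$. For small $\tau$ this has the sign of $l$ and is bounded away from zero. Together with (2.6), this gives

$$w(x,l)\ge c\,l^m\quad\text{on all the curves}. \tag{2.7}$$

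For fixed $x$, (2.6) also gives

$$w(x,l)=(1+o(1))\,\kappa\chi(x)\varphi(x)\big(l/\varphi(x)\big)^m,\qquad l\to0. \tag{2.8}$$

Let $R_\varepsilon(x)=\int e^{-w(x,l)/\varepsilon}dl$, taken over the curve through $x$. By (2.7), $\varepsilon^{-1/m}R_\varepsilon$ is uniformly bounded above. By (2.8) and dominated convergence, it tends pointwise to $Z_m\varphi(\kappa\chi\varphi)^{-1/m}$. Fatou's lemma yields

$$\limsup_{\varepsilon\to0}\ \langle\ln(\varepsilon^{-1/m}R_\varepsilon)\rangle\le\ln\rho_\chi+\gamma_\chi. \tag{2.9}$$

Take $\delta=\delta_1/3$, and let $v$ be a $\delta$-layer. By density we may assume that $v-\zeta$ belongs to $C_c^\infty(\Omega)$ and is supported within $2\delta$ of $\Sigma$. Then $v$ passes from $0$ to $1$ along every curve, and Hölder's inequality gives $\int|\partial_lv|^pe^w\,dl\ge R_\varepsilon(x)^{-\varepsilon}$. Consequently

$$I_p(v)\ge\int_\Sigma R_\varepsilon^{-\varepsilon}\ge a-\varepsilon\int_\Sigma\ln R_\varepsilon ,$$

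and (2.9) proves (ii). ∎

## 3. The Set of All $L_1$ Solutions

In this section we show that $M_1$ is a polytope. The argument sharpens, under (H), Górny's description [7] of the difference of two solutions.

**LEMMA 3.1.** *Every $u\in M_1$ is bounded and has essential limit $g(x)$ at each $x\in\partial\Omega\setminus\Gamma$. In particular, $u$ has trace $g$.*

*Proof.* Let $t>g(x)$. By strict convexity there is a large ball $B$, with center $z$, such that $K=\overline\Omega\setminus\overline B$ is a relative neighborhood of $x$ and $g<t$ on $K\cap\partial\Omega$. Put $w=(u-t)_+1_K$ and $X(y)=(y-z)/|y-z|$. With traces taken from $K$, the divergence theorem gives

$$I_1(u-w)-I_1(u)\le\int_{\Omega\cap\partial B}w-|Dw|(K\cap\Omega)-\int_{K\cap\partial\Omega}w\le-\int_Kw\operatorname{div}X .$$

Since $\operatorname{div}X>0$, we get $w=0$. The lower bound is symmetric. Finally, truncating $u$ at $\pm\sup|g|$ preserves its trace, and lowers its variation unless it leaves $u$ unchanged. ∎

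For $u\in M_1$, every set $E_t(u)=\{u>t\}$ is minimal [3, Theorem 1]. We call the components of $\partial E_t(u)\cap\Omega$ the *leaves of $u$ at level $t$*. By Lemma 3.1, such a leaf $L$ satisfies

$$\overline L\cap\partial\Omega\subset\Gamma\cup\{g=t\}. \tag{3.1}$$

If $\overline L\cap\partial\Omega\subset\Gamma$, then $L$ is a spanning surface, by Lemma A.1(iii). This applies in particular to a leaf that occurs at two different levels.

**LEMMA 3.2.** *Two leaves of elements of $M_1$, at any levels, are disjoint or equal.*

*Proof.* Let $u,v\in M_1$, $E=E_s(u)$ and $E'=E_t(v)$. The function $u+v$ has least gradient, and its total variation is the sum of those of $u$ and $v$. Put $u'=\min((u-s)_+,\delta)$ and $v'=\min((v-t)_+,\delta)$. By the coarea formula, total variations also add in the decomposition

$$u+v=(u'+v')+(u-u')+(v-v').$$

So $u'+v'$ has least gradient. By Miranda's theorem [12] on $L_1$ limits of such functions, so has $1_E+1_{E'}=\lim_{\delta\to0}(u'+v')/\delta$. Its superlevel set $E\cap E'$ is therefore minimal.

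Let $x\in\partial E\cap\partial E'\cap\Omega$. If $x\in\partial(E\cap E')$, this boundary touches both $\partial E$ and $\partial E'$ from one side. Otherwise $E$ and $E'$ are disjoint near $x$, so their boundaries touch each other from one side. In either case the strong maximum principle gives $\partial E=\partial E'$ near $x$. The intersection of two leaves is thus open and closed in each. ∎

**LEMMA 3.3.** *Let the spanning surface $\Sigma$ be a leaf of some element of $M_1$, and let $u\in M_1$. The traces $u^\pm$ of $u$ on $\Sigma$ from $\Omega^\pm$ are constant. If $u^-<t<u^+$, then $E_t(u)$ coincides with $\Omega^+$ in a neighborhood of $\overline\Sigma$.*

*Proof.* By Lemma 3.2, $\Sigma$ is either a component of $\partial E_t(u)\cap\Omega$ or disjoint from it. Both traces of $1_{E_t(u)}$ on $\Sigma$ are therefore constant. Integration in $t$ gives the first assertion.

For $u^-<t<u^+$ these traces are $1$ and $0$, so $E_t(u)=\Omega^+$ near each point of $\Sigma$. Let $x\in\partial\Sigma$, and suppose first that $t$ differs from both one-sided limits of $g$ at $x$. Near $x$, the trace of $1_{E_t(u)}$ on $\partial\Omega$ is then constant on each side of $\Gamma$. By Lemma A.1(ii), $\partial E_t(u)\cap\Omega$ consists of at most one sheet near $x$. That sheet is $\Sigma$, so $E_t(u)=\Omega^+$ near $x$. The two excluded values of $t$ follow by monotonicity of $E_t(u)$ in $t$. ∎

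Let $\Sigma_1,\dots,\Sigma_k$ be those spanning surfaces which occur as leaves and across which some element of $M_1$ jumps. By Lemma A.2 they are finite in number, possibly none. We give the index $j$ to all objects belonging to $\Sigma_j$, and put $h_j(u)=u_j^+-u_j^-$.

Two solutions cannot have jumps of opposite signs, since their mean would have smaller variation. We may therefore label the sides so that $h_j\ge0$ on $M_1$. By averaging, there is $\bar u\in M_1$ with $h_j(\bar u)>0$ for all $j$. Let

$$V=\Big\{w=e_0+\sum_{j=1}^ke_j1_{\Omega_j^+}:\ e_0,\dots,e_k\in\mathbb R,\ w\text{ has trace }0\Big\}.$$

**THEOREM 3.4.** *Every $w\in V$ satisfies $\sum_ja_jh_j(w)=0$, and*

$$M_1=\{u\in\bar u+V:\ h_j(u)\ge0,\ j=1,\dots,k\}.$$

*Thus $M_1$ is a compact polytope, on which $u\mapsto(h_1(u),\dots,h_k(u))$ is injective.*

*Proof.* We first show that $u-v\in V$ for $u,v\in M_1$. Since $I_1(\min(u,v))+I_1(\max(u,v))\le I_1(u)+I_1(v)$, we have $\min(u,v)\in M_1$, and may assume $u\ge v$. Let $\mathcal S$ be the union of the finitely many spanning surfaces that occur as leaves. Fix $t$ such that $\{v=t\}$ has measure zero, and put

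$$E=E_t(u),\qquad E'=E_t(v)\subset E,\qquad G=E\setminus\overline{E'}.$$

By Lemma 3.1, $\overline G\cap\partial\Omega\subset\Gamma\cup\{g=t\}$. A leaf of $u$ or $v$ at a level $s\ne t$ which meets $G$ is contained in $G$, by Lemma 3.2. By (3.1) its closure can then meet $\partial\Omega$ only in $\Gamma$, so it lies in $\mathcal S$. The coarea formula shows that $u$ and $v$ are locally constant in $G\setminus\mathcal S$.

Suppose that $x\in\Omega\setminus\mathcal S$ belongs to $\partial E$ but not to $\partial E'$. Near $x$, the function $u$ equals a constant $c>t$ in $E$ and is at most $t$ outside $E$. The leaf through $x$ then occurs at all levels in $[t,c)$, so $x\in\mathcal S$, a contradiction. If instead $x$ belongs to $\partial E'$ but not to $\partial E$, then near $x$ the function $v$ equals a constant $c<t$ outside $E'$. This leads to the same contradiction.

Hence $1_E-1_{E'}$ is locally constant off $\mathcal S$. Integrating in $t$, we find that $u-v$ is locally constant off $\mathcal S$. After its jumps are subtracted, a constant remains. Since $u-v$ has trace zero, it lies in $V$.

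For any $w\in V$,

$$I_1(\bar u+w)=w_1+\sum_ja_j\big(|h_j(\bar u)+h_j(w)|-h_j(\bar u)\big).$$

Applying this to small multiples of $\pm w$ gives $\sum a_jh_j(w)=0$. The formula then shows that $\bar u+w\in M_1$ exactly when all its jumps $h_j$ are nonnegative. Finally, $\sum a_jh_j$ is constant on $M_1$, and an element of $V$ without jumps is zero. ∎

## 4. Existence and Identification of $\lim_{p\to1}u_p$

With the convention $0\ln0=0$, define on $M_1$

$$\ell(u)=\sum_j\frac{a_jh_j(u)}{m_j},\qquad f(u)=\sum_ja_jh_j(u)\ln\frac{h_j(u)}{\rho_j}.$$

Let $M_2$ be the face of $M_1$ on which $\ell$ is least. By Theorem 3.4, $f$ is strictly convex on $M_1$, so the problem

$$\min_{u\in M_2}f(u) \tag{4.1}$$

has exactly one solution $u^*$.

**THEOREM 4.1.** *Let $\Omega$ and $g$ be as in Section 1, and assume* (H). *Then $u_p\to u^*$ as $p\to1$, in $L_q(\Omega)$ for every $q<\infty$ and pointwise at every point of $\Omega$ where $u^*$ is continuous.*

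*Proof.* By Lemma 1.1, it suffices to show that every cluster point $u$ equals $u^*$. Let $p\to1$ along a sequence with $u_p\to u$. We shall remove the layers from $u_p$ and insert nearly optimal layers of different heights.

Put $v=(u+u^*)/2$. By Theorem 3.4,

$$v-u=e_0+\sum_je_j1_{\Omega_j^+}\in V,\qquad\sum_ja_je_j=0. \tag{4.2}$$

Fix $0<\eta<1/2$ such that $4\eta<h_j(u)$ whenever $h_j(u)>0$. The old and new heights will be

$$b_j=(h_j(u)-2\eta)_+,\qquad b_j'=b_j+e_j .$$

Since $h_j(v)\ge h_j(u)/2$, all $b_j'$ are nonnegative. Below, $C$ is independent of $\eta$ and $p$.

Choose $\delta>0$ so small that the following hold.

(a) Lemma 2.3(ii) applies to every $\Sigma_j$ with $\theta=\eta$.

(b) Disjoint sets among the $\overline\Sigma_j$ are more than $2\delta$ apart.

(c) The closed $\delta$-neighborhood $K$ of $\bigcup\Sigma_j$ satisfies $|Du|(K\cap\Omega)\le\sum a_jh_j(u)+\eta$.

(d) If $b_j>0$, then within distance $3\delta$ of $\Sigma_j$ we have $u\ge u_j^+-\eta/2$ in $\Omega_j^+$ and $u\le u_j^-+\eta/2$ in $\Omega_j^-$.

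Condition (d) can be met by Lemma 3.3, and its inequalities pass to the trace $g$.

*Removing the layers.* Let $b_j>0$. By (d), Lemma 1.1(iii) and a finite covering, for $p$ close to $1$ we have

$$u_p\ge u_j^+-\eta\ \text{ in }\Omega_j^+,\qquad u_p\le u_j^-+\eta\ \text{ in }\Omega_j^-$$

at all points whose distance from $\Sigma_j$ lies in $[\delta/2,2\delta]$. Define $\psi_j=\min((u_p-u_j^--\eta)_+,b_j)$ within distance $\delta$ of $\Sigma_j$, and $\psi_j=b_j1_{\Omega_j^+}$ elsewhere. Then $\psi_j/b_j$ is a $\delta$-layer. If $b_j=0$, put $\psi_j=0$. In both cases (a) gives

$$I_p(\psi_j)\ge b_j^p\big(\Lambda_j(\varepsilon)-\eta\varepsilon\big). \tag{4.3}$$

If $\overline\Sigma_i$ meets $\overline\Sigma_j$, $i\ne j$, the intervals $(u_i^-,u_i^+)$ and $(u_j^-,u_j^+)$ are disjoint. Indeed, a common level would force $\Sigma_i=\Sigma_j$ near a common boundary point, by Lemma 3.3. Together with (b), this shows that the $\nabla\psi_j$ are restrictions of $\nabla u_p$ to disjoint subsets of $K$. The remainder $r=u_p-\sum\psi_j$ thus satisfies

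$$|\nabla u_p|^p=|\nabla r|^p+\sum_j|\nabla\psi_j|^p\quad\text{a.e.} \tag{4.4}$$

From Lemma 1.1(ii), (c), (4.3) and (4.4) we obtain

$$\limsup\int_{K\cap\Omega}|\nabla r|^p\le\sum_ja_j(h_j(u)-b_j)+\eta\le C\eta. \tag{4.5}$$

*Inserting new layers.* Let $\zeta_j$ be given by Lemma 2.3(i) with $\theta=\eta$. The $\Sigma_j$ are disjoint and enter $\Omega$ transversally. By Hopf's boundary lemma, two of them meet at a nonzero angle along any common boundary component. Hence, for $p$ close to $1$, the $\nabla\zeta_j$ are carried by disjoint subsets of $K$.

By (4.2), the function

$$\tilde u=r+e_0+\sum_jb_j'\zeta_j$$

has trace $g$. Outside $K$ its gradient is $\nabla r$. In $K$, convexity gives

$$|\nabla\tilde u|^p\le\eta^{-\varepsilon}|\nabla r|^p+(1-\eta)^{-\varepsilon}\sum_j(b_j')^p|\nabla\zeta_j|^p .$$

In the inequality $I_p(u_p)\le I_p(\tilde u)$ we can now cancel $I_p(r)$, by (4.4). There remains

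$$\sum_jI_p(\psi_j)\le(\eta^{-\varepsilon}-1)\int_{K\cap\Omega}|\nabla r|^p+(1-\eta)^{-\varepsilon}\sum_j(b_j')^pI_p(\zeta_j).$$

With (4.3), (4.5) and Lemma 2.3(i), this becomes

$$\sum_jb_j^p\Lambda_j(\varepsilon)\le\sum_j(b_j')^p\Lambda_j(\varepsilon)+C\varepsilon\eta\ln\frac1\eta+o(\varepsilon). \tag{4.6}$$

*Passing to the limit.* For fixed $b\ge0$,

$$b^p\Lambda_j(\varepsilon)=a_jb+\varepsilon a_jb\Big(\frac1{m_j}\ln\frac1\varepsilon+\ln\frac b{\rho_j}\Big)+o(\varepsilon).$$

The terms of order one in (4.6) cancel by (4.2). Dividing by $\varepsilon$, we find

$$0\le\frac{\ell(u^*)-\ell(u)}2\ln\frac1\varepsilon+\sum_ja_j\Big(b_j'\ln\frac{b_j'}{\rho_j}-b_j\ln\frac{b_j}{\rho_j}\Big)+C\eta\ln\frac1\eta+o(1).$$

This excludes $\ell(u)>\ell(u^*)$, so $u\in M_2$ and the first term vanishes. Letting first $p\to1$ and then $\eta\to0$ gives $f(u)\le f(v)$. If $u\ne u^*$, strict convexity would give $f(v)<(f(u)+f(u^*))/2\le f(u)$. Hence $u=u^*$. ∎

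## 5. Remarks, Examples, and a Counterexample

Assume (H) for the moment. If all $m_j$ are equal, then $\ell$ is constant and $M_2=M_1$. As in [5], the infinite slope of $t\ln t$ at $0$ then places $u^*$ in the relative interior of $M_1$. If the orders differ, $\ell$ favors the more degenerate surfaces.

Let $g$ be an indicator function. By the coarea formula, $M_1$ is the convex hull of the $1_{E_i}$, where the $S_i=\partial E_i\cap\Omega$ are the finitely many solutions of the corresponding Plateau problem. If all of them are strictly stable, then

$$u^*=\sum_it_i1_{E_i},\qquad\sum_it_i=1,\qquad t_i>0\ \text{ for every }i .$$

If, moreover, no two $S_i$ share a component, (4.1) can be solved explicitly. The weight $t_i$ is proportional to the geometric mean over $S_i$ of the solution $\varphi_0$ of (2.5).

For $n=2$, every spanning surface is a chord and has order $2$. On a chord of length $L$, the solution of $-\varphi_0''=1/\varphi_0$ is given parametrically by $\varphi_0=L(2\pi)^{-1/2}e^{-r^2/2}$, $dx=\varphi_0\,dr$. Hence $\rho=L/\sqrt e$, and $u^*$ minimizes $\sum L_jh_j\ln(h_j/L_j)$ on $M_1$.

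As an example, inscribe in a disk a quadrilateral with consecutive sides $1,2,3,2$. Let $g=0$ on the arcs over the sides of length $2$, and $g=1$ on the other two arcs. The $L_1$ solutions take an arbitrary constant value $c\in[0,1]$ on the quadrilateral. The $p$-harmonic functions select $c=2/(2+27^{1/4})=0.4673\ldots$.

We now drop (H) and construct a smooth problem without a limit. Start from the polygons

$$K_+=[z,z+1]\times[-1,1],\qquad K_-=-K_+,\qquad T=[-\tfrac12,\tfrac12]\times[\tfrac34,3],\qquad D=(-3,3)^2\setminus T .$$

Let $\Omega=D\setminus(K_+\cup K_-)$, with $g=1$ on $\partial K_\pm$ and $g=0$ on $\partial D$. Solutions are extended by $1$ on $K_\pm$ and by $0$ outside $D$.

Put $\gamma_0=\partial K_+\cup\partial K_-$. Let $\gamma_1$ be the taut closed curve in $\overline\Omega$ around both $K_\pm$. It is the boundary of their convex hull, with the upper side pushed down by $T$. Let $G$ be the part of $\Omega$ inside $\gamma_1$. The lengths are

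$$|\gamma_0|=12,\qquad|\gamma_1|=9+2z+2\sqrt{(z-\tfrac12)^2+\tfrac1{16}} .$$

They agree at $z=31/32$, and $|\gamma_1|$ increases strictly when $K_+$ is moved to the right.

Round all corners by short $C^\infty$ arcs whose curvature is nonzero in their interior, and translate $K_+$ to restore $|\gamma_0|=|\gamma_1|$. We call the resulting domain *balanced*. We use the same word for the domains obtained from it by finitely many *bendings*, defined as follows.

Choose a closed interval $I$ in a straight part of the left edge of $K_+$ or of the lower edge of $T$. Write that edge, together with adjacent parts of the rounding arcs, as the graph of a convex function. Add to it $\tau\Psi$, where $\Psi$ is smooth, $\Psi''>0$ in the interior of $I$, and $\Psi''=0$ elsewhere except on compact subarcs of the roundings, on which $\Psi$ is cut off to zero. For small $\tau>0$ the graph remains convex. Then translate $K_+$ again to restore $|\gamma_0|=|\gamma_1|$.

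For a balanced domain,

$$M_1=\{c\,1_G:0\le c\le1\}. \tag{5.1}$$

Indeed, the extended solutions are the functions with values in $[0,1]$ almost all of whose superlevel sets $E$ minimize perimeter subject to $K_+\cup K_-\subset E\subset D$. Decompose $E$ into indecomposable components, and their boundaries into Jordan curves [2]. If $K_\pm$ lie in different components, convexity gives perimeter at least $|\gamma_0|$, with equality only for $E=K_+\cup K_-$. Otherwise one boundary curve surrounds both $K_\pm$ and is freely homotopic to $\gamma_1$ in $\overline\Omega$. A taut closed curve in a smooth plane domain is the unique shortest curve in its class, because the length metric is nonpositively curved and contains no flat cylinder (see [4]). So the perimeter is at least $|\gamma_1|$, with equality only for the region inside $\gamma_1$.

Let $\gamma$ be $\gamma_1$ or a component of $\gamma_0$, and fix a small $\delta>0$. Let $C_p(\gamma)$ be the infimum of $\int|\nabla v|^p$ over those $v\in W^{1,p}(\mathbb R^2)$ which equal the indicator of the inside of $\gamma$ both outside $\Omega$ and at distance greater than $\delta$ from $\gamma$.

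**LEMMA 5.1.** *Let the domain be balanced. If $\gamma$ has length $L$, and its curvature $k$ is nonzero on a set of length $L'$, then*

$$C_p(\gamma)=L+\Big(\frac{L+L'}2+o(1)\Big)\varepsilon\ln\frac1\varepsilon .$$

*Proof.* Use arc length $x$ and the signed distance $y$ to $\gamma$, positive inside, as coordinates. The area element is $(1-ky)\,dx\,dy$.

Choose a smooth $\beta(x)\in[0,1]$ equal to $1$ near the contacts of $\gamma$ with $K_\pm$ and to $0$ near its contacts with $\partial D$. Choose a smooth $\xi(x)\ge0$ which vanishes where $k\ne0$ and is positive almost everywhere else. Put $\omega=\varepsilon+\sqrt\varepsilon\,\xi$, and let $v$ be $\beta+y/\omega$ truncated to $[0,1]$. This $v$ is admissible for small $\varepsilon$. Where $\nabla v\ne0$, we have $ky=O(\varepsilon)$ and $v_x/v_y=O(\sqrt\varepsilon)$. Its energy is therefore $(1+O(\varepsilon))\int\omega^{-\varepsilon}dx$, which gives the upper bound.

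For the lower bound, let $0\le v\le1$ be a minimizer. Then $\int|\nabla v|\le L+\mu$ with $\mu=C\varepsilon\ln(1/\varepsilon)$. The curve bends only around obstacles, so $\nabla v=0$ where $ky>0$. Thus

$$\iint\sqrt{v_x^2+(1+|ky|)^2v_y^2}\,dx\,dy\le L+\mu .$$

Since $\int|v_y|\,dy\ge1$, it follows that $\iint|ky||v_y|\le\mu$ and, by Minkowski's inequality, $\iint|v_x|\le C\sqrt\mu$.

Put $q(x)=\int|v-1_{\{y>0\}}|\,dy$. Then $q\le\int|y||v_y|\,dy$ and $|q'|\le\int|v_x|\,dy$, so

$$\int|k|q\,dx\le\mu,\qquad\sup q\le C\sqrt\mu. \tag{5.2}$$

With $\alpha=\varepsilon/p$, Hölder's inequality gives

$$6^{-\alpha}\le\int_0^1\min(t,1-t)^\alpha dt\le\int|v_y|\min(v,1-v)^\alpha dy\le\Big(\int|v_y|^pdy\Big)^{1/p}q^\alpha .$$

Hence $C_p(\gamma)\ge\int(6q)^{-\varepsilon}dx\ge L-\varepsilon\int\ln(6q)\,dx$. By (5.2) and Jensen's inequality, the mean of $\ln q$ over $\{|k|>\theta\}$ is at most $\ln\mu+C_\theta$. Elsewhere $\ln q\le\frac12\ln\mu+C$. Let $\varepsilon\to0$ and then $\theta\to0$. ∎

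Write $C_p(\gamma_0)$ and $L'(\gamma_0)$ for the sums over the two components, and put $\Delta=L'(\gamma_0)-L'(\gamma_1)$.

**LEMMA 5.2.** *In a balanced domain, $u_p\to1$ in $L_1(G)$ if $\Delta>0$, and $u_p\to0$ in $L_1(G)$ if $\Delta<0$.*

*Proof.* Clearly $I_p(u_p)\le\min(C_p(\gamma_0),C_p(\gamma_1))$. For $0<s<t<1$ put $v=\min((u_p-s)_+/(t-s),1)$. Testing the equation with $v-u_p$ gives

$$I_p(v)=(t-s)^{-\varepsilon}I_p(u_p).$$

Let $c\,1_G$ be a cluster point, as in (5.1). If $c>0$, take $s<t<c$. By Lemma 1.1(iii), $v$ is eventually admissible for $\gamma_1$ along the sequence. So $C_p(\gamma_1)\le(1+O(\varepsilon))C_p(\gamma_0)$, and Lemma 5.1 gives $\Delta\ge0$. If $c<1$, the choice $c<s<t$ gives $\Delta\le0$ in the same way. ∎

**THEOREM 5.3.** *There are a bounded plane domain $\Omega$ with $C^\infty$ boundary, a locally constant $g:\partial\Omega\to\{0,1\}$, and a disk $B\subset\Omega$ such that the mean value of $u_p$ over $B$ has lower limit $0$ and upper limit $1$ as $p\to1$.*

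*Proof.* Let $B\subset G$ be a small disk about the origin. If the roundings are short enough, the first balanced domain $\Omega_0$ has $|\Delta_0|<1/100$.

The left edge of $K_+$ belongs only to $\gamma_0$, and the lower edge of $T$ only to $\gamma_1$. As $\tau\to0$, a bending along $I$ therefore changes $\Delta$ by $|I|+o(1)$ in the first case and by $-|I|+o(1)$ in the second. The deformation itself tends to zero in $C^\infty$. We can thus construct balanced domains $\Omega_i$, each as close to its predecessor as we wish, with

$$0<(-1)^i\Delta_i<2^{-i}/100,\qquad i\ge1 .$$

The required intervals have total length less than $1/10$, so there is room for all of them.

Once $\Omega_i$ is chosen, Lemma 5.2 provides $p_i<1+1/i$ such that the mean of $u_{p_i}$ over $B$ is within $1/i$ of $1$ for even $i$, and within $1/i$ of $0$ for odd $i$. For fixed $p$ this mean is continuous under $C^1$-small deformations of the domain. Indeed, the pulled-back solutions form a minimizing sequence, which converges by uniform convexity.

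Choose the subsequent deformations so small that the $\Omega_i$ converge in $C^\infty$, and that the $i$th mean changes by less than $1/i$ in total. The limit domain has the stated property. ∎

We leave open whether convergence holds on strictly convex domains for $n\ge8$, where the $\Sigma_j$ may be singular, or when $\Gamma$ has corners.

## Appendix

We collect the facts on minimal sets used above. Both lemmas are essentially known.

**LEMMA A.1.** *Let $E\subset\Omega$ be minimal, and let $T_E$ be the restriction to $\Omega$ of the current $\partial[E]$.*

(i) *The current $T_E$ minimizes mass in $\mathbb R^n$, and $\partial E\cap\Omega$ is a smooth minimal hypersurface. If the trace of $1_E$ is constant near $x\in\partial\Omega$, then $x\notin\operatorname{spt}T_E$.*

(ii) *Suppose that near $x\in\Gamma$ the trace of $1_E$ is constant on each side of $\Gamma$. Then, near $x$, $\operatorname{spt}T_E$ is either empty or a single smooth hypersurface with boundary $\Gamma$, transversal to $\partial\Omega$.*

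(iii) *Each component of $\partial E\cap\Omega$ divides $\Omega$ into two minimal sets.*

*Proof.* (i) Projection onto $\overline\Omega$ does not increase mass. So it suffices to compare $T_E$ with $T_E+\partial[w]$, where $w$ is an integer valued $BV$ function vanishing outside $\Omega$. This current has mass $|D(1_E+w)|(\Omega)+\int_{\partial\Omega}|w|$. Cutting $w$ off along inner parallel surfaces shows that this is at least $|D1_E|(\Omega)$.

For $n\le7$, the support of a mass minimizing current of codimension one is a smooth embedded minimal hypersurface away from the support of its boundary [16, §37]. By the strong maximum principle, such a hypersurface in $\overline\Omega$ cannot touch the strictly convex $\partial\Omega$.

(ii) If the two constants agree, use (i). Otherwise $\partial T_E$ is $\Gamma$ with multiplicity one near $x$. The theorem of Hardt and Simon [8] states that near such a point the support is either a smooth hypersurface with boundary $\Gamma$, or a smooth minimal hypersurface containing $\Gamma$ in its interior. For $n=2$ this is elementary. The second case is excluded as in (i). The height above the tangent plane of $\partial\Omega$ at $x$ is harmonic on the hypersurface and positive except at $x$. Hopf's lemma gives transversality.

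(iii) Since $\Omega$ is simply connected, a component $L$ divides it into two parts. Let $\Omega^+$ be the part that agrees with $E$ near $L$. The total variations of $1_{\Omega^+}$ and $1_E-1_{\Omega^+}$ add up to that of $1_E$. Hence $1_{\Omega^+}$ has least gradient, and so has $1-1_{\Omega^+}$. ∎

The next argument goes back to Tomi [17]; see Morgan [13] for hypersurfaces. From Section 2 it uses only Lemma 2.1.

**LEMMA A.2.** *There are only finitely many minimal sets whose trace is locally constant on $\partial\Omega\setminus\Gamma$. In particular, there are finitely many spanning surfaces, and the function $A(Y_s)$ in Lemma 2.1 is never constant.*

*Proof.* There are finitely many possible traces. Fix one, and let $\mathcal E$ be the class of minimal sets with this trace. Their currents have the same boundary and the same mass.

The class $\mathcal E$ is compact in $L_1$. Indeed, a limit of these currents is mass minimizing with the same boundary, and its support meets $\partial\Omega$ only in $\Gamma$, as in Lemma A.1(i). The limit is smooth up to the boundary and has multiplicity one. By Allard's interior and boundary regularity theorems [16, 1] and Schauder estimates, the approximating surfaces are eventually normal graphs over it, tending to zero in $C_0^{2,\alpha}$.

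Suppose that $\mathcal E$ is infinite, and choose an accumulation point $E$ of largest volume. Some component $\Sigma$ of $\partial E\cap\Omega$ is a limit of minimal graphs different from $\Sigma$. In Lemma 2.1 the zeros of the analytic function $\lambda$ then accumulate at $0$. So $\lambda\equiv0$, and $A(Y_s)$ is constant.

Replacing $\Sigma$ by the graphs of $Y_s$ now gives a curve in $\mathcal E$ through $E$. Every point of this curve is an accumulation point, and volume is strictly monotone along it because $\varphi>0$. This contradicts the choice of $E$. Hence $\mathcal E$ is finite, and no such curve exists. ∎
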